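# A Conditional Square-Root Barrier for Lower Bounds in Random Vehicle Routing with Temporal Synchronized Pickup and Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for pickup and delivery either handle ride-time constraints in an expensive column-generation subproblem, or relax them and accept weaker bounds. We ask whether any efficient method can provide a strong bound. We consider $n$ uniformly random requests in the unit square, with non-binding time windows and capacities. Minimum and maximum ride times are multiples of the direct travel time, with factors from two separated ranges. With high probability, the optimal cost is $\Theta(n^{2/3})$. The two formulations that handle maximum ride times in the subproblem have linear-programming bounds of this order, while the two that relax them have bounds $\Theta(\sqrt n)$. Our main result assumes the planted dense subhypergraph conjecture for polynomial-size circuits. For every $\varepsilon>0$, every valid lower bound computable in polynomial time is then at most $n^{1/2+\varepsilon}$ with high probability. Under this assumption, no polynomial amount of pricing, cutting, or branching improves the exponent obtained by ignoring the ride times.

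*Key words:* pickup and delivery, ride-time constraints, column generation, probabilistic analysis, average-case complexity

## 1. Introduction

The *Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery* (VRPTWTSPD) asks for minimum-cost routes in which the time between each pickup and its delivery lies between a minimum and a maximum *ride time*. Without minimum ride times, it is the *Dial-a-Ride Problem* (DARP).

Exact methods must decide where to enforce these constraints. For the DARP, Ropke and Cordeau (2005) use cuts in the master program, and Gschwind and Irnich (2015) use the subproblem. Golak and Schulz (2026) derive ride-time inequalities for an event-based model. Gschwind (2014) introduced the VRPTWTSPD and compared the four ways of dividing the two types of ride times between master program and subproblem. On random Euclidean instances, the two approaches with maximum ride times in the subproblem were clearly the strongest. This leaves open whether the expensive subproblem is necessary, or whether a better relaxation or better cuts could recover its bound cheaply.

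The classical analysis of random routing instances gives grounds for optimism. A shortest tour through $n$ uniform points has length $\Theta(\sqrt n)$ (Beardwood *et al.*, 1959), and partitioning finds a provably near-optimal tour in polynomial time (Karp, 1977). Pairing and precedence preserve this order (Stein, 1978). The set-covering bound is asymptotically tight in a probabilistic model with time windows (Bramel and Simchi-Levi, 1997). The known connections between dial-a-ride and dense-subgraph problems, and the known inapproximability results, concern worst-case instances (Gupta *et al.*, 2010; Zhao and Xiao, 2026).

We show that ride times change this picture. Our instances have uniform locations, non-binding time windows and capacities, and proportional ride times with separated factors. There are three contributions. First, we determine the order of the optimum and of the four linear-programming bounds (Theorem 1). The formulations fall into the same two groups as in Gschwind's experiments. Second, and mainly, we show under the planted dense subhypergraph conjecture that every polynomial-time lower bound misses the optimum by a factor of at least $n^{1/6-\varepsilon}$ on almost all instances (Theorem 2). The exponent $1/6$ is best possible. We are not aware of an earlier hardness result against all efficient algorithms for a routing problem on uniformly random points in the plane. Third, a polynomial gap persists with time windows of constant width and any capacity of at least $n^{1/3+\Omega(1)}$ (Corollary 1).

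The proof follows the *quiet planting* strategy (Bandeira *et al.*, 2020): it constructs cheap instances that look uniformly random. The conjecture hides only one small structure, whereas a cheap solution requires structure in nearly all requests. Kothari *et al.* (2023) describe the same obstacle for graph coloring. We overcome it by repeatedly inserting structured requests and deleting others. From Nagda and Raghavendra (2025), who treat planted clique, we take the ideas of passing to a harder planted distribution and of reducing efficient tests to their low-degree parts. Our minimax argument is of the hard-core type (Impagliazzo, 1995). The deletion step simulates hidden information, in the spirit of Jetchev and Pietrzak (2014).

Section 2 defines the instances and formulations, and Section 3 compares the formulations. Section 4 presents the main result and its construction. Section 5 concludes. All proofs are given in the Appendix.

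## 2. Problem definition and column-generation formulations

### 2.1. Random instances of the VRPTWTSPD

Request $i\in\{1,\dots,n\}$ has pickup node $i$ and delivery node $i+n$. These $2n$ nodes are independent uniform points of the unit square, which also contains the depot. Costs and travel times are Euclidean distances, service durations are zero, and waiting is allowed. Let $t_i$ be the distance from $i$ to $i+n$.

Fix constants $1\le\alpha<\beta\le\beta'$. Request $i$ must be delivered by the vehicle that picked it up, after a ride time in $[\alpha_it_i,\beta_it_i]$, where
$$0\le\alpha_i\le\alpha<\beta\le\beta_i\le\beta'.\tag{1}$$
The factors may have any distribution that is independent of the locations. This covers the DARP and the ride-time classes `ML`, `LM`, and `LL` of Gschwind (2014). It excludes class `MM`, whose two factor ranges touch.

Except in Corollary 1, time windows and capacities are not binding. The fleet size $|K|\ge1$ is arbitrary, and empty routes are allowed. We write $opt$ for the optimal cost. An event holds *with high probability* (w.h.p.) if its probability tends to one. Hidden constants may depend on all fixed parameters.

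### 2.2. Column-generation formulations

Let route $r$ have cost $c_r$ and serve request $i$ exactly $a_{ir}$ times. For a route set $\Omega'$, the linear master program is
$$\min\Big\{\sum_{r\in\Omega'}c_r\lambda_r:\ \sum_{r\in\Omega'}a_{ir}\lambda_r=1\ \ \forall i,\quad\sum_{r\in\Omega'}\lambda_r=|K|,\quad\lambda\ge0\Big\}.\tag{2}$$
The routes respect both types of ride times in $IMP^{max}_{min}$, only maximum ride times in $IMP\text{-}I^{max}$, only minimum ride times in $IMP\text{-}I_{min}$, and neither in $IMP\text{-}I$. Our results hold for both elementary and non-elementary routes.

The last three formulations also contain all infeasible path elimination constraints. A path $I$ with $|I|$ arcs is infeasible if no schedule respects the ride times of the requests that it both picks up and delivers. The total flow on its arcs is then limited to $|I|-1$. We write $z(\cdot)$ for the linear-programming value of a formulation, without preprocessing or further cuts.

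## 3. Strength of the four formulations

The results of this section need no complexity assumption.

*Constructing solutions.* A *trip* is a feasibly scheduled sequence of services that starts and ends with an empty vehicle and returns to its first location.

**Lemma 1.** *Let $t>0$ and $\Lambda\ge1$. Consider requests with $t\le t_i<2t$. If their pickups lie on a path of length at most $\Lambda t$, and their deliveries lie on another such path, then they can be served by trips of total duration $O(\Lambda^2t)$.*

**Proposition 1.** *Every instance in the unit square satisfying (1) can be served by one feasible route of duration $O(n^{2/3})$.*

*Bounding solutions from below.* For an integer $v$ with $\log_2n\le v\le n^{1/3}$, let $\sigma=(v^3/n)^{1/4}/5$. Call an instance *$v$-sparse* if it has two properties:

- At least $n/2$ requests have $t_i\ge1/5$.
- No $v+1$ requests have their pickups on one path of length at most $\sigma$ and their deliveries on another.

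**Proposition 2.** *A random instance is $v$-sparse w.h.p. On a $v$-sparse instance, every solution of (2) whose routes respect the maximum ride times has cost $\Omega(\sqrt{nv})$.*

**Theorem 1.** *For the random instances of Section 2.1, w.h.p.*
$$z(IMP\text{-}I),\ z(IMP\text{-}I_{min})=\Theta(\sqrt n),$$
$$z(IMP\text{-}I^{max}),\ z(IMP^{max}_{min}),\ opt=\Theta(n^{2/3}).$$

The route of Proposition 1 is constructed in polynomial time, so a solution within a constant factor of the optimum is easy to find w.h.p. Sparsity can be checked by enumeration in $n^{O(v)}$ arithmetic operations. For $0<\varepsilon\le1/6$, this certifies a bound $\Omega(n^{1/2+\varepsilon})$ in $\exp(O(n^{2\varepsilon}\log n))$ operations. We now turn to polynomial time.

## 4. Lower bounds computable in polynomial time

### 4.1. Hardness assumption and main result

Fix $\ell\ge3$ and consider $2\ell$-uniform hypergraphs on $N$ vertices. In the *null model*, edges are present independently with probability $q=N^{-(\ell+1/2)}$. In the *planted model*, each vertex first joins a hidden set $Z$ independently with probability $N^{-1/2}$. Edges inside $Z$ then have probability $p=N^{-(\ell+1)/2}$ instead of $q$.

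**Hypothesis PDS.** *For every $\ell\ge3$ and every family of polynomial-size circuits, the acceptance probabilities under the two models differ by at most $1/2$ for all large $N$.*

This is a special case, stated for circuits, of the conjecture that planted dense subhypergraphs cannot be detected below the log-density threshold (see Bhaskara *et al.*, 2010; Chlamtáč *et al.*, 2017). The model is that of Dhawan *et al.* (2023). Since $p=N^{-1/4}\sqrt q$, their Theorem 2.2 shows that no polynomial of degree $N^{o(1)}$ even weakly separates the two models. This is evidence only, as low-degree lower bounds do not imply hardness in general (Mao, 2026).

A *polynomial-time bounding procedure* is a possibly randomized polynomial-time algorithm that reads polynomially many leading digits of the input numbers and always returns a value of at most $opt$.

**Theorem 2.** *Assume PDS and let $\varepsilon>0$. On the random instances of Section 2.1, every polynomial-time bounding procedure returns at most $n^{1/2+\varepsilon}$ w.h.p.*

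The theorem applies to any branch-and-cut-and-price algorithm stopped after polynomial time, whatever its preprocessing, subproblem, dominance rules, cuts, and branching rules. In particular, under PDS no exact algorithm finishes in polynomial time on a non-vanishing fraction of these instances. The exponent $1/2$ is attained by summing nearest-neighbor distances, as the proof of Theorem 1 shows.

**Corollary 1.** *Add unit demands and a vehicle capacity $C$. Give each request a time window of fixed width $w>0$ at one of its two nodes, within a fixed horizon and independently of the locations. Let the fleet be unlimited and the depot always open. Then $opt=\Omega(n^{2/3})$ w.h.p. Under PDS, every polynomial-time bounding procedure returns at most $n^{1/2+\varepsilon}+O(n/C)$ w.h.p., for every $\varepsilon>0$.*

### 4.2. Addresses and boxes

Fix $\ell\ge3$. Table 1 lists the parameters of the construction. Note that $n\ge ku$ and $n=\Theta(k^{2\ell+2})$.

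| parameter | value | description |
|---|---|---|
| $k$ | $\lfloor n^{1/(2\ell+2)}\rfloor$ | refinement factor of the grid |
| $M$ | $k^{\ell-2}$ | requests inserted per round |
| $s$ | $k^{2\ell}$ | length of a list that hides one box |
| $u$ | $k^{2\ell+1}$ | requests selected per round |
| $D$ | $40\ell$ | degree bound |
| $J$ | $\lceil64(n/M)\ln n\rceil$ | number of rounds |

Table 1: Parameters of the construction.

Divide the square into $k\times k$ cells, and repeat inside each cell down to depth $\ell$. The *address* of a request consists of the $\ell$ digits that identify its pickup cell and the $\ell$ digits that identify its delivery cell. Addresses form the set $U=\{1,\dots,k^2\}^{2\ell}$. A *box* is a product of $2\ell$ digit sets, each of size at most $k$.

At every depth, a box uses at most $k$ of the $k^2$ subcells of a cell. Its locations are therefore almost as cheap to visit as points on a line.

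**Proposition 3.** *If all addresses of an instance lie in a union of $J$ boxes, then one feasible route of duration $O(\sqrt n\,k^7\log^2n)$ serves all requests.*

We write $\mu$ for the uniform distribution on lists of addresses of any given length, and $\|\cdot\|$ for the norm of $L^2(\mu)$. A *test of size $S$* is a probability mixture of Boolean circuits of size at most $S$. Its random choices may thus have any distribution that does not depend on the input. We identify a test with its acceptance probability $f(y)$, and write $Pf$ for the mean of $f$ under a distribution $P$.

**Proposition 4.** *Assume PDS. For every polynomial size bound there is a random list $X\in U^n$ that w.h.p. lies in a union of $J$ boxes and satisfies $|\mathbb Ef(X)-\mu f|\le n^{-3}$ for all tests $f$ of that size, if $n$ is large.*

Theorem 2 follows from Propositions 3 and 4. The next two subsections construct $X$.

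### 4.3. Hiding one box

Let $\Gamma$ be the group that permutes the values of each digit separately. It acts transitively on $U$ and maps boxes to boxes. For a set $Q\subseteq U$, draw $d$ elements without replacement and apply one uniform $g\in\Gamma$ to all of them. Let $\varphi^Q_d$ be the density of the resulting list with respect to $\mu$.

We call $Q$ a *piece* if it lies in a box, $M\le|Q|\le k^\ell$, and $\|\varphi_d^Q\|^2\le k$ for all $d\le D+1$. Let $P^Q$ be the distribution obtained by applying a uniform $g\in\Gamma$ to $Q$, filling up to length $s$ with independent uniform addresses, and shuffling.

**Lemma 2.** *Assume PDS. For every polynomial $S=S(k)\ge k$ and all large $k$, there is a distribution of pieces such that every test $f$ of size $S$ satisfies*
$$\mathbb E_Q\,P^Qf\le40\,\mu f+1/S.$$

Draw $Q$ from this distribution, draw $M$ of its elements without replacement, and apply a uniform $g\in\Gamma$. Call the results $z_1,\dots,z_M$ the *planted entries*. They are exchangeable and lie in one box.

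Let $P_{j,m}$ be the distribution of a shuffled list consisting of $z_1,\dots,z_j$ and $m-j$ independent uniform addresses. For $j\ge1$, let $P^i_{j,m}$ be this distribution conditioned on position $i$ being planted. Then $P_{j,m}$ is the average of the $P^i_{j,m}$.

### 4.4. Hiding a cover by boxes

Inserting many pieces shifts simple statistics, such as the number of pairs of addresses that share a digit. Deleting the planted entries would undo the shift but gain nothing. We therefore delete entries that an efficient observer would take to be planted.

Every function on $U^m$ is an orthogonal sum of *components*, one for each set of positions (see the Appendix). For $1\le j\le M$ and $m=u+j$, let $L_i$ be the sum of those components of the density of $P^i_{j,m}$ that involve at most $D$ positions other than $i$.

**Lemma 3.** *Assume PDS. For every polynomial $S'$, the polynomial $S$ in Lemma 2 can be chosen such that the following hold for large $k$ and all $i,j$:*

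1. *$L_i$ is computed by a circuit whose size is bounded by a polynomial in $k$ that depends only on $\ell$.*
2. *$\|L_i-1\|=O(k^{-2})$.*
3. *$|P^i_{j,m}f-\mu(fL_i)|\le n^{-5}$ for all tests $f$ of size $S'$.*

The size in part 1 does not depend on $S'$. This is what allows the construction to be iterated.

*Deletion rule.* Given $y\in U^{u+j}$, the rule $\mathrm{Del}_j$ deletes position $i$ with probability proportional to $w_i=\max\{L_i(y),0\}$. If all weights vanish, it deletes a uniform position. Let $\tau_j(y)$ be the total variation distance between the deleted position and a uniform one.

**Lemma 4.** *Assume PDS and fix a polynomial size bound. If $S'$ is a large enough polynomial and $Y\sim P_{j,u+j}$, then $\mathbb E\tau_j(Y)=O(k^{-2})$, and all tests $f$ of the given size satisfy*
$$|\mathbb Ef(\mathrm{Del}_jY)-P_{j-1,u+j-1}f|\le4n^{-5}.$$

*Exchange procedure.* Start with a uniform list $X_0\in U^n$. A *round* has three steps:

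1. Select $u$ distinct positions uniformly at random. Their entries form the *block*.
2. Add fresh planted entries $z_1,\dots,z_M$ to the block and shuffle it.
3. Apply $\mathrm{Del}_M,\dots,\mathrm{Del}_1$, and write the remaining $u$ entries back to the selected positions.

Let $X_t$ be the list after $t$ rounds. The list in Proposition 4 is $X_J$. Its proof shows that the lists keep looking uniform while every entry of $X_0$ is eventually deleted.

## 5. Conclusion

On the random instances studied here, maximum ride times raise the optimal cost from order $\sqrt n$ to order $n^{2/3}$. Minimum ride times satisfying (1) change it by at most a constant factor. A subproblem with maximum ride times captures the increase. Under PDS, no polynomial-time bound captures any polynomial part of it, so the effort spent on the strong formulations cannot be avoided by a better relaxation.

The results are asymptotic and require large capacities. They say nothing about the small-capacity benchmark instances themselves. It remains open whether the trade-off between bound $\sqrt{nv}$ and time $n^{O(v)}$ is optimal, and what the thresholds are when minimum and maximum ride times coincide.

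## Appendix

### A. Proofs

We use four standard facts.

- **(F1)** Any $m$ points in a square of side $a$ lie on a tour of length $O(a\sqrt m)$, which can be constructed in polynomial time (Few, 1955).
- **(F2)** Every $f:U^m\to\mathbb R$ is uniquely an orthogonal sum of components $f_A$, $A\subseteq\{1,\dots,m\}$, where $f_A$ depends only on the positions in $A$ and has mean zero in each of them. Averaging $f$ over the positions outside a set $B$ gives $\sum_{A\subseteq B}f_A$. Hence $f_A$ is a signed sum of $2^{|A|}$ such averages (O'Donnell, 2014, Section 8.3).
- **(F3)** The relative entropy of a joint distribution with respect to a product measure is at least the sum of the relative entropies of its marginals on disjoint blocks. By Pinsker's inequality, relative entropy $o(1)$ implies total variation distance $o(1)$.
- **(F4)** Average a symmetric $[0,1]$-valued function of $d$ arguments over all $d$-subsets of $m$ independent, identically distributed variables. This average falls at least $\gamma$ below its mean with probability at most $\exp(-2\lfloor m/d\rfloor\gamma^2)$ (Hoeffding, 1963).

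Real table entries and coin probabilities in circuits are rounded to $n$ binary places. The functions $L_i$ are defined by their rounded tables, which retain all symmetries. The resulting errors are exponentially small and are absorbed in the estimates.

*Proof of Lemma 1:* Let $\eta=(\beta-\alpha)/(2\alpha+3)$. Cut each path into $O(\Lambda)$ sections of length at most $\eta t$. Consider the requests that belong to one pickup section and one delivery section, and let $t^*$ be their largest direct travel time. Each of them satisfies $t^*\le t_i+2\eta t$.

Perform their pickups during $[0,\eta t]$. The vehicle can reach the first delivery by time $t^*+2\eta t$. Let it wait until $\alpha t^*+2\eta t$ and finish the deliveries by $\alpha t^*+3\eta t$. Every ride time is at least $\alpha t^*\ge\alpha t_i$ and at most
$$\alpha t^*+3\eta t\le\alpha t_i+(2\alpha+3)\eta t\le\beta t_i.$$
The trip lasts $O(t)$, including the return. There are $O(\Lambda^2)$ pairs of sections. □

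*Proof of Proposition 1:* For each scale $t\in\{1,\frac12,\frac14,\dots\}$, consider the requests with $t\le t_i<2t$ and a grid of side $t$. Only $O(t^{-2})$ pairs of pickup and delivery cells can occur.

Suppose a pair has $n'\ge1$ requests. Divide both cells into $h\times h$ subcells, where $h=\lceil(n')^{1/6}\rceil$. Split the requests of each subcell pair into groups of at most $h^2$. This gives at most $h^4+n'/h^2=O((n')^{2/3})$ groups. By (F1), Lemma 1 applies to each group with $\Lambda=O(1)$.

By concavity, the trips of scale $t$ have total duration $O(t\cdot t^{-2/3}n^{2/3})$. The sum over all scales is $O(n^{2/3})$. Requests with $t_i=0$ form trips of duration zero. There are at most $n$ trips, and (F1) links them and the depot with additional length $O(\sqrt n)$. □

*Proof of Proposition 2:* Call a request *long* if $t_i\ge1/5$. This has probability at least $1-\pi/25$, so w.h.p. at least $n/2$ requests are long.

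Integration in polar coordinates shows that $v+1$ uniform points, in a given order, form a path of length at most $\sigma$ with probability at most $(2\pi\sigma^2)^v/(2v)!$. There are at most $n^{v+1}(v+1)!$ choices of $v+1$ requests with a pickup order and a delivery order. The second sparsity condition therefore fails with probability at most
$$n^{v+1}(v+1)!\,\frac{(2\pi\sigma^2)^{2v}}{((2v)!)^2}\le n(v+1)\Big(\frac{\pi^2e^4n\sigma^4}{4v^3}\Big)^v\le n(v+1)4^{-v}=o(1).$$

Now let the instance be $v$-sparse. Take a route $r$ that respects the maximum ride times and serves a long request. Since $\sigma\le1/5\le c_r$, it can be cut into at most $2c_r/\sigma$ consecutive sections of length $\sigma$, the last possibly shorter. No long request is picked up twice in one section. Each delivery follows its pickup within route length $\sqrt2\beta'$, which leaves $O(1/\sigma)$ possible delivery sections per pickup section.

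Each pair of sections accounts for at most $v$ requests. Hence $\sum_{i\text{ long}}a_{ir}=O(vc_r/\sigma^2)$. Multiplying by $\lambda_r$ and summing gives
$$\sum_rc_r\lambda_r=\Omega(n\sigma^2/v)=\Omega(\sqrt{nv}).\qquad\square$$

*Proof of Theorem 1:* All four values are at most $opt$. The second line follows from Propositions 1 and 2 with $v=\lfloor n^{1/3}\rfloor$.

For the first line, visit all pickups and then all deliveries, using (F1). This route has length $O(\sqrt n)$, and waiting before the first delivery satisfies all minimum ride times. Reversing both orders gives a second such route with no arc in common with the first. Give each weight $1/2$, and give any remaining weight to the empty route. An infeasible path has at least two arcs, so its flow is at most $|I|/2\le|I|-1$.

Conversely, every pickup node has inflow one. The cost is thus at least the sum of the distances from the pickups to their nearest other nodes. The number of pairs of nodes closer than $1/(10\sqrt n)$ has mean at most $n/15+O(1)$ and variance $O(n)$. Hence w.h.p. at least $n/2$ pickups belong to no such pair, and the sum is $\Omega(\sqrt n)$. □

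*Proof of Proposition 3:* Serve each request with $t_i<k^{-\ell}$ by its own trip, for a total duration of $O(nk^{-\ell})$. The other requests occupy $O(\log k)$ scales $t\le t_i<2t$ with $t\in\{1,\frac12,\dots\}$.

Fix a scale, and let $j$ be the largest integer with $k^{-j}\ge\min\{2t,1\}$. Then $0\le j<\ell$ and $t\le k^{-j}<2kt$. The pickup and delivery cells of a request at depth $j$ coincide or touch. Assign every request to a box containing its address. A box has at most $k^j$ pickup cells at depth $j$, and hence at most $9k^j$ relevant cell pairs. Split the requests of each box and cell pair into groups of at most $k^{\ell-j}$. There are at most $k^j(9J+nk^{-\ell})$ groups.

For the pickups of one group and each $j\le i<\ell$, join the center of every occupied cell of depth $i+1$ to the center of its parent. This takes at most $k^{i+1-j}$ edges of length at most $k^{-i}$. Join each pickup to the center of its cell of depth $\ell$. The resulting tree has length at most $\ell k^{1-j}+k^{-j}=O(k^2t)$, and doubling it gives a path through the pickups. The same holds for the deliveries.

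By Lemma 1, a group is served in time $O(k^4t)=O(k^{4-j})$. Summing over groups and scales, and linking the trips by (F1), gives duration
$$O\big(k^4(J+nk^{-\ell})\log k+\sqrt n\big).$$
The claim follows from $J=O(k^{\ell+4}\log n)$, $nk^{-\ell}=O(k^{\ell+2})$, and $k^{\ell+1}\le\sqrt n$. □

*Proof of Lemma 2:* Take $N=2\ell k^2$ and split the vertices into $2\ell$ classes of size $k^2$. Keep only the edges with one vertex in each class, and read them as addresses. The planted model is the union of a null hypergraph and independent extra edges inside $Z$, each present with probability $(p-q)/(1-q)=\Theta(k^{-\ell-1})$. Let $Q$ be the set of addresses of the extra edges.

*The set $Q$ is a piece w.h.p.* The set $Z$ has w.h.p. between $k/(2\ell)$ and $k$ vertices in every class, and so defines a box. Moreover, $|Q|=\Theta(k^{\ell-1})$ w.h.p. Condition on such $Z$ and $|Q|$. Then $Q$ is a uniform subset of the box of that size.

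For $d\le D+1$, an orbit $\mathcal O$ of $\Gamma$ on $U^d$ is determined by which entries agree in each digit. There are $O(1)$ orbits. Let $b$ be the sum, over all digits, of $d$ minus the number of distinct values in that digit. Then $\mu(\mathcal O)=\Theta(k^{-2b})$. The fraction $\pi_{\mathcal O}$ of ordered $d$-tuples of distinct elements of $Q$ that lie in $\mathcal O$ has mean $O(k^{-b})$. By Markov's inequality, w.h.p. $\pi_{\mathcal O}\le k^{1/3-b}$ for all orbits. In that case
$$\|\varphi^Q_d\|^2=\sum_{\mathcal O}\pi_{\mathcal O}^2/\mu(\mathcal O)=O(k^{2/3})\le k.$$

*A distinguisher.* Suppose the lemma fails for infinitely many $k$. Apply the minimax theorem to the finite game between pieces and circuits of size at most $S$. It gives a single test $f$ with
$$P^Qf>\theta:=40\,\mu f+1/S\qquad\text{for every piece }Q.$$
For a list $y$ of at most $s$ addresses, let $e(y)$ be the probability that $f$ accepts after we apply a uniform $g\in\Gamma$ to $y$, fill up to length $s$, and shuffle.

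The null hypergraph has w.h.p. $m\le s/k$ addresses, none of which is in $Q$. Since $m^2/|U|\le k^{-2}$, we may condition on $m$ and replace them by a list $Y$ of $m$ independent uniform addresses. This changes probabilities by $o(1)$. In the null model, $\mathbb Ee(Y)=\mu f\le\theta/40$. Hence $e(Y)\ge\theta/4$ has probability at most $1/10$.

In the planted model, fix a piece $Q$. We may add the filling entries $Y'$ before applying $g$. Condition on acceptance, which has probability $P^Qf>1/S$. The entries of $(Y,Y')$ remain exchangeable, and their relative entropy with respect to $\mu$ is at most $\ln S$. They contain at least $k-1$ disjoint blocks of length $m$. By (F3), the conditional distribution of $Y$ has relative entropy at most $\ln S/(k-1)=o(1)$. Its density is $e(Q,Y)/P^Qf$, which therefore tends to one in $L^1(\mu)$. Without the conditioning, it follows that $e(Q,Y)\ge\theta/2$ w.h.p.

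Given a hypergraph, reject if it has more than $s$ addresses. Otherwise estimate $e$ from $S^3$ independent runs, and accept if the estimate exceeds $3\theta/8$. The estimation error is below $\theta/8$ w.h.p., so this test has advantage at least $9/10-o(1)$. Some deterministic circuit in the mixture does as well, contradicting PDS. □

*Proof of Lemma 3:*

1. There are $O(m^D)$ components. Each is a table indexed by at most $D+1$ addresses, with entries bounded by $(2|U|)^{D+1}$ in absolute value. The circuit stores these tables and adds the relevant entries.

2. Let $\psi_d$ be the component of the density of $(z_1,\dots,z_d)$ that involves all $d$ positions. The definition of a piece and convexity give $\|\psi_d\|^2\le k$ for $d\le D+1$. Transitivity of $\Gamma$ gives $\psi_1=0$.

   Condition on the set of planted positions. This shows that the component of $P^i_{j,m}$ on a set $A$ is $\psi_{|A|}(y_A)$ times the probability that all positions in $A$ are planted. If $A$ has $b$ positions other than $i$, this probability is at most $(M/u)^b$, and there are at most $2(2u)^b$ such sets. The terms with $b=0$ sum to $1$. As $M^2/u=k^{-5}$,
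$$\|L_i-1\|^2\le\sum_{b=1}^D2k\,(2M^2/u)^b=O(k^{-4}).$$

3. We first transfer Lemma 2 to $P^1_{j,s}$. Draw $\rho$ uniformly from $[0,1]$. Keep each entry of a list independently with probability $\rho$, and otherwise replace it by a uniform address. This operation preserves $\mu$. Applied to $P^Q$, it keeps exactly $j$ entries of the piece with probability $1/(|Q|+1)\ge1/(s+1)$. Given this, position 1 holds one of them with probability at least $1/s$. Hence every test $F$ whose composition with this operation has size at most $S$ satisfies
$$P^1_{j,s}F\le40s(s+1)(\mu F+1/S).\tag{3}$$

   Write $f=f_{\rm low}+f_{\rm high}$, where $f_{\rm low}$ collects the components that involve at most $D$ positions other than $i$. By orthogonality, $P^i_{j,m}f_{\rm low}=\mu(fL_i)$.

   For $y\in U^s$, form a list of length $m$ as follows. Put $y_1$ in position $i$, put the other entries in random distinct remaining positions, and fill the rest uniformly. Let $h(y)$ be the mean of $f_{\rm high}$ on this list. Then $P^i_{j,m}f_{\rm high}=P^1_{j,s}h$. A fixed set of more than $D$ positions other than $i$ is filled entirely from $y$ with probability at most $(s/u)^D=k^{-D}$. Jensen's inequality and (F2) give $\|h\|^2\le k^{-D}\|f\|^2\le k^{-D}$.

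   The function $f_{\rm low}$ can be stored in tables as in part 1, and $1+|f_{\rm low}|\le B$ for some $B=O(m^D)$. By sampling the random list and running $f$ on it, we can estimate $h(y)$ with mean absolute error at most $k^{-D}$. This gives a polynomial-size test $F$ with $\big|BF(y)-|h(y)|\big|\le k^{-D}$ for all $y$. Choose $S\ge Bk^D$ large enough that (3) applies to all such $F$. This choice depends only on $S'$ and $\ell$. Then
$$|P^i_{j,m}f_{\rm high}|\le P^1_{j,s}|h|=O(s^2k^{-D/2})=O(k^{-16\ell})=o(n^{-5}).\qquad\square$$

*Proof of Lemma 4:* Write $m=u+j$, $P=P_{j,m}$, $P^i=P^i_{j,m}$, and $\bar w=\frac1m\sum_iw_i$. By Lemma 3(1), the sizes of all tests below are bounded independently of $S'$. Choose $S'$ to exceed them.

Apply Lemma 3(3) to the indicator of $L_i<0$. Its mean under $P^i$ is non-negative, so $\mu(w_i-L_i)\le n^{-5}$. For all tests $F$ of size $S'$, it follows that
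$$|P^iF-\mu(Fw_i)|\le2n^{-5}\quad\text{and}\quad|PF-\mu(F\bar w)|\le2n^{-5}.\tag{4}$$
Let $f_i(y)$ be the value of $f$ on $y$ with position $i$ removed, and let $F(y)$ be the mean of $f(\mathrm{Del}_jy)$. By the definition of the rule, $F\bar w=\frac1m\sum_if_iw_i$. Using both parts of (4),
$$\Big|PF-\frac1m\sum_iP^if_i\Big|\le4n^{-5}.$$
The planted entries are exchangeable, so $P^if_i=P_{j-1,m-1}f$. This proves the stated inequality.

The function $\tau_j$ is also a test, and
$$\tau_j\bar w=\frac1{2m}\sum_i|w_i-\bar w|\le\frac1m\sum_i|w_i-1|\le\frac1m\sum_i|L_i-1|.$$
Now (4) and Lemma 3(2) give $P\tau_j=O(k^{-2})$. □

*Proof of Proposition 4:* By Lemma 3(1), a round is a randomized circuit whose size is bounded by a polynomial depending only on $\ell$. The planted entries count as random choices. Enlarge the given size bound so that it also allows computing $\tau_j$ and simulating $n^3$ rounds.

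Any final segment of the exchange procedure, followed by a test of this size, is again a test of fixed polynomial size. Apply Lemma 4 with this last size. This determines $S'$, then $S$, then the distribution of pieces, and finally the tables of the $L_i$.

*The lists look uniform.* If a round starts from a uniform list, its block after step 2 has distribution $P_{M,u+M}$, independently of the other entries. Each deletion turns $P_{j,u+j}$ into $P_{j-1,u+j-1}$, up to an error of $4n^{-5}$ in the final acceptance probability. The last distribution $P_{0,u}$ is uniform. Telescoping over all deletions gives
$$|\mathbb Ef(X_t)-\mu f|\le4JMn^{-5}\le n^{-3}\qquad(0\le t\le J).\tag{5}$$
In the same way, in a round that starts from a uniform list, the input of each $\mathrm{Del}_j$ satisfies $\mathbb E\tau_j=O(k^{-2})$.

*Deletions are spread over the block.* For $x\in U^u$, let $\kappa(x)$ be the probability that the entry $x_1$ is deleted when the block is $x$. At each deletion, *nominate* a uniform position, coupled to equal the deleted position except with probability $\tau_j$. While $x_1$ is present, it is nominated with probability at least $1/(2u)$ per deletion. It is therefore nominated or deleted with probability at least
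$$1-\big(1-1/(2u)\big)^M\ge M/(4u).$$
Hence $\kappa(x)\ge M/(4u)-\delta(x)$, where $\delta(x)$ is the probability that $x_1$ is nominated in a step that deletes another entry.

For a uniform block, the expected number of steps in which nomination and deletion differ is $O(Mk^{-2})$. By symmetry among its $u$ entries, $\mu\delta=O(k^{-2}M/u)$. Markov's inequality shows that $\kappa(x)\ge M/(8u)$ with probability $1-o(1)$. The function $\kappa$ is $\Gamma$-invariant and $\Gamma$ is transitive. The same probability bound thus holds conditioned on any value of $x_1$.

*Deletions reach every entry.* Fix an entry of a uniform list of length $n$ and condition on its value. The function $\kappa$ is symmetric in $x_2,\dots,x_u$, and $(n-1)/(u-1)\ge k$. Apply (F4) with $\gamma=1/4$. Except with probability $e^{-k/8}$, at least half of the blocks containing this entry delete it with probability at least $M/(8u)$. Except with probability $ne^{-k/8}$, the list is therefore such that a round deletes each entry with probability at least
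$$\frac un\cdot\frac12\cdot\frac M{8u}=\frac M{16n}.$$

Call a list *bad* if a round deletes some entry with probability below $M/(32n)$. Consider the test that simulates one round $n^3$ times on its input, and accepts if some entry has deletion frequency below $3M/(64n)$. By Hoeffding's inequality, it accepts every bad list with probability $1-e^{-\Omega(n)}$. It accepts a uniform list with probability at most $ne^{-k/8}+e^{-\Omega(n)}$. By (5), each $X_t$ is bad with probability $O(n^{-3})$. Since $J\le n$, w.h.p. none of them is bad.

The probability that a given entry of $X_0$ survives all rounds while no list is bad is at most $(1-M/(32n))^J\le n^{-2}$. Thus w.h.p. no entry of $X_0$ survives. Every entry of $X_J$ was then inserted in one of the $J$ rounds, and the entries inserted in a round lie in one box. □

*Proof of Theorem 2:* Choose $\ell\ge3$ with $7/(2\ell+2)<\varepsilon$. Given a list of $n$ addresses, place every node uniformly in its cell and draw the ride-time factors. Run the bounding procedure, and accept if it returns more than $n^{1/2+\varepsilon}$. The input digits can be drawn in advance for every request and every possible address, so this is a test $f$ of polynomial size.

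A uniform list produces exactly the distribution of Section 2.1. The probability to be bounded is therefore $\mu f$. For the list $X$ of Proposition 4, Proposition 3 gives w.h.p.
$$opt=O(\sqrt n\,k^7\log^2n)=o(n^{1/2+\varepsilon}).$$
The procedure never returns more than $opt$, so $\mathbb Ef(X)=o(1)$. Hence $\mu f\le\mathbb Ef(X)+n^{-3}=o(1)$. □

*Proof of Corollary 1:* Additional constraints do not decrease the optimum, so $opt=\Omega(n^{2/3})$ w.h.p. For the second claim, it suffices to convert a route of duration $T$ that respects the ride times into a feasible solution of cost $O(T+1+n/C)$. The proof of Theorem 2 then applies, with the test also drawing the time windows.

Each time window contains one of $O(1)$ intervals $[jw/2,(j+1)w/2]$. Cut the schedule of the route into $O(T+1)$ slots of length $w/2$. Group the requests by their interval and by the slot in which their node with a time window is served. Split the groups into parts of at most $C$ requests. This gives $O(T+1+n/C)$ parts.

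Give each part its own vehicle, and shift all its service times by the amount that moves its slot onto its interval. Ride times are unchanged, and time windows and capacities are respected. The services of a part span at most $w/2+2\sqrt2\beta'$ time units, so each vehicle has cost $O(1)$. □
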